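# Spectral Clustering Using Random Binning Features: About √N Grids Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Binning features (RB) replace the similarity graph of spectral clustering by a sparse matrix built from $R$ random grids. The cost is proportional to $NR$ for $N$ points, so the method scales only if $R\ll N$ suffices. Wu et al. (2018) stated that the clustering objective converges at rate $1/(\kappa R)$, where $\kappa$ measures the number of occupied bins. In this paper, we determine the optimal rate. It is $\tau/(\delta NR)$, where $\delta$ is the eigengap and $\tau$ is a second-moment parameter of one grid. For the Laplace kernel we prove that $\tau\le\min\{\sqrt N,2^d\}$ on every dataset in $\mathbb R^d$. Combined with a damping of heavy bins and a separate degree estimate, this shows that $\tilde O(\sqrt N)$ grids suffice for fixed accuracy and gap in any dimension, whereas the original algorithm can need $\Omega(N)$. We prove a matching lower bound for every method that sees only the bins and the degrees. We also show that the rate $1/(\kappa R)$ does not hold in general.

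## 1 Introduction

Spectral clustering (SC) embeds $N$ points using $K$ leading eigenvectors of a normalized similarity matrix, whose construction takes quadratic time. Wu et al. [1] proposed to approximate this matrix with $R$ grids of RB features [2]. Their main theorem states that the kernel $K$-means objective $f$ of the output satisfies

$$\mathbb E f(\hat U,\hat M)-f(U^*,M^*)\le \frac{\|M^*\|_F^2}{\kappa(R-c)}. \tag{1}$$

Here $c$ is a small constant and $\kappa=\mathbb E[N/(\text{size of the largest bin})]$. The optimal value of $f$ is $-\|M^*\|_F^2/(2N)$, so (1) is informative only when $R>2N/\kappa$. For data in a fixed cube, this requires a number of grids linear in $N$.

One line of research studies how well RB approximates the kernel matrix. Chen, Cheng and Liu [3] analyze the Frobenius error. Kapralov et al. [4] show that $\Theta(N\log N/(\lambda\epsilon^2))$ grids are needed in the worst case for a $\lambda$-regularized spectral approximation of the unnormalized matrix. When some degrees are bounded, their guarantee for the normalized matrix again requires a linear number of grids. Analyses of kernel PCA with random features [5, 6] concern statistical risk, without degree normalization.

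Another line builds sparse similarity graphs from kernel density estimates [7, 8], which can be computed by hashing [9, 10]. These algorithms can run in subquadratic time, but they do not determine how many RB grids SC requires. That is our question, and we make no claim to the fastest running time among all algorithms.

Our contributions are as follows.

1. We bound the matrix second moment of one grid. A direct argument gives $\tau\le\bar\kappa$, the expected number of occupied bins, which can be of order $N$. For the Laplace kernel we prove $\tau\le\min\{\sqrt{\bar\kappa},2^d\}$ (Theorem 1).

2. We replace the right side of (1) by $200\,\tau\|M^*\|_F^2/(\delta NR)$, once $R$ exceeds a threshold $\tilde O(\tau/\delta^2)$ (Theorem 2). For the Laplace kernel on a fixed cube with a fixed gap, this is smaller by a factor of order $N$.

3. We obtain an end-to-end method for the Laplace kernel that uses $\tilde O(\sqrt N)$ grids on arbitrary data (Corollary 1). The algorithm of [1] can need $\Omega(N)$ grids, even on the line (Proposition 2).

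4. We show that the rate is minimax optimal jointly in $K$, $\tau$, $\delta$ and $R$ (Theorem 3).

5. We show that (1) is false for some data with large $\kappa$, even with a constant gap (Proposition 1). Hence no valid bound can dominate (1) on all inputs.

## 2 Spectral Clustering and Random Binning

We write $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order and $\circ$ for the entrywise product.

### 2.1 Spectral Clustering

Let $x_1,\dots,x_N\in\mathbb R^d$ and $W_{ij}=k(x_i,x_j)$, with $W_{ii}=1$. The degrees are $D_i=\sum_jW_{ij}\ge1$. Put

$$D=\operatorname{diag}(D_i),\qquad A=D^{-1/2}WD^{-1/2},\qquad T=\operatorname{tr}A=\sum_i 1/D_i .$$

The eigenvalues of $A$ are $1=\lambda_1\ge\dots\ge\lambda_N\ge0$. Let $U^*$ contain $K<N$ leading orthonormal eigenvectors, and let $\delta\ge0$ be any lower bound on $\lambda_K-\lambda_{K+1}$.

Write $A=\Phi^T\Phi$. For $U\in\mathbb R^{N\times K}$ with $U^TU=I$, the objective of [1] is

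$$f(U,M)=-\tfrac1N\langle\Phi U,M\rangle+\tfrac1{2N}\|M\|_F^2 .$$

It is minimized by $U^*$ and $M^*=\Phi U^*$, and $\|M^*\|_F^2=\sum_{k\le K}\lambda_k\le K$. Completing the square gives

$$f(U,M)-f(U^*,M^*)=\frac{\mathcal E(U)+\|M-\Phi U\|_F^2}{2N},\qquad \mathcal E(U):=\sum_{k\le K}\lambda_k-\operatorname{tr}(U^TAU). \tag{2}$$

Thus $\mathcal E$ is the excess in the usual Laplacian trace objective, and $0\le\mathcal E\le\|M^*\|_F^2$. In upper bounds we pair an embedding $\hat U$ with its means $\hat M=\Phi\hat U$, which need not be computed. Our lower bounds hold for every $\hat M$.

Let $P=U^*U^{*T}$ and $\hat P=\hat U\hat U^T$, and put $s^2=\frac12\|\hat P-P\|_F^2=K-\operatorname{tr}(P\hat P)$. Let $p_k\in[0,1]$ be the diagonal entries of $\hat P$ in the eigenbasis of $A$. Then

$$\mathcal E(\hat U)=\sum_{k\le K}\lambda_k(1-p_k)-\sum_{k>K}\lambda_kp_k\ge\delta s^2. \tag{3}$$

### 2.2 Random Binning Features

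A random grid divides each coordinate axis, independently, into intervals with a random width and a uniform shift. The associated *RB kernel* $k(x,y)$ is the probability that $x$ and $y$ share a bin. The standard example [2] uses widths of density $\omega e^{-\omega/\sigma}/\sigma^2$ and gives the Laplace kernel $k(x,y)=e^{-\|x-y\|_1/\sigma}$.

We identify an occupied bin with the set $C\subseteq[N]$ of its points, and write $C(i)$ for the bin containing $i$. One grid yields

$$B=\sum_C\mathbf 1_C\mathbf 1_C^T,\qquad X=D^{-1/2}BD^{-1/2},\qquad \mathbb EX=A .$$

The number of occupied bins is $\sum_i1/|C(i)|$, and $\mathbb E|C(i)|=D_i$. By Jensen's inequality, its expectation $\bar\kappa$ satisfies $T\le\bar\kappa\le N$. Also $\kappa\le\bar\kappa$.

## 3 Scalable Spectral Clustering Using Damped RB Features

We make two changes to the method of [1]. Heavy bins are damped, and the degrees are estimated from separate grids.

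### 3.1 Pairwise graph construction

Suppose that we have positive degree estimates, independent of the $R$ grids, with

$$|D_i/\tilde D_i-1|\le\gamma\le1/16\quad\text{for all } i. \tag{4}$$

Exact degrees correspond to $\gamma=0$. Given a parameter $\tau\ge1$, specified in Definition 1 below, set

$$\theta=(\tau R)^{-1/2},\qquad\psi(t)=\theta^{-1}\ln(1+\theta t).$$

For each occupied bin $C$ of each grid, let $w_C=\sum_{i\in C}1/\tilde D_i$, and give the feature matrix $Z$ the column

$$\sqrt{\frac{\psi(w_C)}{R\,w_C}}\;\tilde D^{-1/2}\mathbf 1_C. \tag{5}$$

The bins of grid $r$ are disjoint. Hence the vectors $\tilde D^{-1/2}\mathbf 1_C$ are orthogonal eigenvectors of $\tilde X_r=\tilde D^{-1/2}B_r\tilde D^{-1/2}$, with eigenvalues $w_C$, and

$$\hat A:=ZZ^T=\frac1R\sum_{r=1}^R\psi(\tilde X_r).$$

This is a variant of Minsker's matrix version [11] of Catoni's mean estimator [12]. For RB it only rescales columns, so sparsity is preserved.

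### 3.2 Degree estimation

For the Laplace kernel we use the hashing-based estimator of Charikar and Siminelakis [9], applied to this kernel by Backurs, Indyk and Wagner [10]. We include its short analysis. Let $H_{ij}=\sqrt{W_{ij}}$, which is the Laplace kernel matrix at bandwidth $2\sigma$.

**Lemma 1** ([9, 10]). *For the Laplace kernel, $O(\sqrt N\gamma^{-2}\ln(N/\eta))$ auxiliary grids give (4) with probability at least $1-\eta$.*

*Proof.* Draw a grid of bandwidth $2\sigma$, pick $J$ uniformly from $C(i)$, and set $Y_i=|C(i)|H_{iJ}$. Then $\mathbb EY_i=\sum_jH_{ij}^2=D_i$, and

$$\mathbb EY_i^2=\sum_{j,l}W_{ij}\Pr[j,l\in C(i)]\le D_i\sum_lH_{il}\le D_i\sqrt{ND_i}\le\sqrt N D_i^2 .$$

By Chebyshev's inequality, the mean of $\lceil16\sqrt N/\gamma^2\rceil$ copies lies in $(1\pm\gamma/2)D_i$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(N/\eta)\rceil$ such means misses this interval with probability at most $\eta/N$. A union bound over $i$ gives (4). ∎

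**Algorithm 1: SC with damped RB features**

*Input:* the data, $K$, $R$, $\tau$, $\gamma$, $\eta$.

1. Compute $\tilde D$ by Lemma 1, unless the degrees are given.
2. Draw $R$ fresh grids and form $Z$ by (5).
3. Compute the $K$ leading left singular vectors $\hat U$ of $Z$.
4. Normalize the rows of $\hat U$ and apply $K$-means.

**Computation analysis.** Each grid costs $O(Nd)$ time, and auxiliary grids are discarded after use. The matrix $Z$ has $NR$ nonzero entries, so an iterative eigensolver spends $O(NR)$ time per matrix-vector product. As in [1], the analysis concerns the embedding from step 3.

## 4 Theoretical Analysis

Our goal is to bound $\mathbb Ef(\hat U,\hat M)-f(U^*,M^*)$. The following quantity takes over the role of $\kappa$.

**Definition 1.** A number $\tau$ is a *second-moment bound* for the data if $\mathbb EX^2\preceq\tau A$.

Since $\mathbb EX^2\succeq A^2$ and $\lambda_1=1$, any such $\tau$ is at least $1$.

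The analysis has two parts. In the first, we show that a small $\tau$ is available for every dataset.

**Theorem 1.** *For every RB kernel, $T\le\bar\kappa$ is a second-moment bound. For the Laplace kernel, so is*

$$\min\{\sqrt T,\,2^d\}\le\min\{\sqrt{\bar\kappa},\,2^d\}\le\sqrt N .$$

*Proof.* We have $\|X\|=\max_C\sum_{i\in C}1/D_i\le T$. Hence $X^2\preceq TX$, which proves the first claim.

Now take the Laplace kernel. Three real numbers share an interval exactly when the two extreme ones do, and their range is half the sum of their three pairwise distances. Multiplying over coordinates gives, for all $i,j,l$, not necessarily distinct,

$$\mathbb E[B_{il}B_{lj}]=H_{ij}H_{il}H_{lj}.$$

Dividing by $D_l$ and summing over $l$, we obtain

$$\mathbb E[BD^{-1}B]=H\circ(HD^{-1}H). \tag{6}$$

Let $S=D^{-1/2}HD^{-1/2}$. The matrix $H$ is positive semidefinite, and $H^{1/2}D^{-1}H^{1/2}$ has the same eigenvalues as $S$. Therefore $HD^{-1}H\preceq\|S\|H$. By the Schur product theorem, entrywise multiplication by $H$ preserves this inequality, so

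$$\mathbb E[BD^{-1}B]\preceq\|S\|\,H\circ H=\|S\|\,W .$$

Conjugating by $D^{-1/2}$ gives $\mathbb EX^2\preceq\|S\|A$. It remains to bound $\|S\|$. First,

$$\|S\|^2\le\|S\|_F^2=\sum_{i,j}\frac{W_{ij}}{D_iD_j}\le\sum_{i,j}\frac{W_{ij}}2\Big(\frac1{D_i^2}+\frac1{D_j^2}\Big)=T .$$

Second, the Fourier transform of $e^{-|t|/\sigma}$ is $2\sigma/(1+\sigma^2\xi^2)$, and doubling $\sigma$ multiplies it by at most $2$. Taking products over coordinates and applying Bochner's theorem gives $H\preceq2^dW$. Hence $\|S\|\le2^d\|A\|=2^d$. ∎

In the second part, we turn a second-moment bound into a clustering guarantee. We use two results of Tropp [13] on independent symmetric $N\times N$ random matrices $Y_r$.

- **(T1)** [13, Lemma 3.4]. $\mathbb E\operatorname{tr}\exp(\sum_rY_r)\le\operatorname{tr}\exp(\sum_r\log\mathbb Ee^{Y_r})$. Deterministic summands are allowed.
- **(T2)** [13, Theorem 1.4]. If $\mathbb EY_r=0$, $\|Y_r\|\le L$ and $\|\sum_r\mathbb EY_r^2\|\le\nu$, then $\Pr[\|\sum_rY_r\|\ge t]\le2N\exp(-t^2/(2\nu+2Lt/3))$.

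**Lemma 2.** *Let $\tau$ be a second-moment bound and assume (4). Put $\tilde A=\tilde D^{-1/2}W\tilde D^{-1/2}$ and $\beta=\sqrt{\tau/R}$. Then*

$$\|\tilde A-A\|\le2\gamma,\qquad\mathbb E\exp\big(\|\hat A-\tilde A\|/\beta\big)\le15N. \tag{7}$$

*If $R\ge\tau$, then also*

$$\mathbb E\|(\hat A-A)U^*\|_F^2\le8\beta^2\|M^*\|_F^2+16K\gamma^2. \tag{8}$$

*Proof.* Let $G=(D\tilde D^{-1})^{1/2}$, so that $\tilde X=GXG$ and $\tilde A=GAG$. By (4), $\|G\|^2\le1+\gamma$ and $\|G-I\|\le\gamma/(1+\sqrt{1-\gamma})$. Thus $\|\tilde A-A\|\le\|G-I\|(\|G\|+1)\le2\gamma$. Moreover,

$$V:=\mathbb E\tilde X^2=G\,\mathbb E[XG^2X]\,G\preceq(1+\gamma)\tau\tilde A\preceq2\tau I .$$

Use $\log Y\preceq Y-I$ for $Y\succ0$, and $(1+t)^{-1}\le1-t+t^2$ for $t\ge0$. These give

$$\log\mathbb Ee^{\theta\psi(\tilde X)}=\log(I+\theta\tilde A)\preceq\theta\tilde A,$$

$$\log\mathbb Ee^{-\theta\psi(\tilde X)}\preceq\mathbb E(I+\theta\tilde X)^{-1}-I\preceq-\theta\tilde A+\theta^2V .$$

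Since $R\theta^2V\preceq2I$, (T1) and the monotonicity of the trace exponential yield

$$\mathbb E\operatorname{tr}\exp\big(\pm\theta R(\hat A-\tilde A)\big)\le e^2N .$$

We have $\theta R=1/\beta$ and $2e^2<15$, so adding the two bounds proves (7).

For (8), put $v=\operatorname{tr}(U^{*T}VU^*)$. Then

$$v\le(1+\gamma)\tau\|A^{1/2}GU^*\|_F^2\le\tfrac{17}8\tau\big(\|M^*\|_F^2+K\gamma^2\big).$$

Independence and $\psi(\tilde X)^2\preceq\tilde X^2$ give $\mathbb E\|(\hat A-\mathbb E\hat A)U^*\|_F^2\le v/R$. Since $0\le t-\psi(t)\le\theta t^2/2$, the bias $\Delta=\tilde A-\mathbb E\hat A$ satisfies $0\preceq\Delta\preceq\theta V/2$. Hence

$$\|\Delta U^*\|_F^2\le\|\Delta\|\operatorname{tr}(U^{*T}\Delta U^*)\le\theta\tau\cdot\frac{\theta v}2=\frac v{2R}.$$

Adding variance and squared bias,

$$\mathbb E\|(\hat A-\tilde A)U^*\|_F^2\le4\beta^2\big(\|M^*\|_F^2+K\gamma^2\big).$$

Now (8) follows from $\|(\tilde A-A)U^*\|_F^2\le4K\gamma^2$ and $\beta\le1$. ∎

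**Theorem 2 (main theorem).** *Consider any RB kernel and any dataset with second-moment bound $\tau$. Assume (4), and let $\hat U$ be computed by Algorithm 1.*

*(a) If $\delta>0$, $\gamma\le\delta/16$ and $R\ge256\,\tau\delta^{-2}\ln^2(15N/\delta)$, then*

$$\mathbb Ef(\hat U,\hat M)-f(U^*,M^*)\le\frac{200}{\delta N}\Big(\frac{\tau\|M^*\|_F^2}{R}+K\gamma^2\Big). \tag{9}$$

*(b) For every $R$, with no assumption on the gap,*

$$\mathbb Ef(\hat U,\hat M)-f(U^*,M^*)\le\frac KN\Big(\sqrt{\frac\tau R}\,\ln(15N)+2\gamma\Big).$$

*(c) For undamped features with exact degrees, that is $\hat A=\frac1R\sum_rX_r$, inequality (9) holds with $\gamma=0$ whenever $\delta>0$ and $R\ge64(\tau/\delta^2+T/\delta)\ln(2N^2/\delta)$.*

*Proof.* We begin with a deterministic argument of a kind standard in the analysis of PCA; see, for example, [14]. Write $\Xi=\hat A-A$, $Q=I-P$ and $\mathcal E=\mathcal E(\hat U)$. The optimality of $\hat U$ gives $\langle\hat A,\hat P-P\rangle\ge0$, so

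$$\mathcal E\le\langle\Xi,\hat P-P\rangle. \tag{10}$$

In particular, $\mathcal E\le2K\|\Xi\|$. By (7) and Jensen's inequality, $\mathbb E\|\Xi\|\le\beta\ln(15N)+2\gamma$. With (2), this proves (b).

Next, decompose

$$\hat P-P=Q\hat PQ-P(I-\hat P)P+Q\hat PP+P\hat PQ .$$

Both $Q\hat PQ$ and $P(I-\hat P)P$ are positive semidefinite with trace $s^2$, and $\|Q\hat P\|_F=s$. Thus (10) gives $\mathcal E\le2\|\Xi\|s^2+2\|\Xi U^*\|_F\,s$. By (3), $s^2\le\mathcal E/\delta$. Therefore $\|\Xi\|\le\delta/4$ implies $\mathcal E\le16\|\Xi U^*\|_F^2/\delta$, and so

$$\mathbb E\,\mathcal E\le\frac{16}\delta\,\mathbb E\|\Xi U^*\|_F^2+\|M^*\|_F^2\Pr[\|\Xi\|>\delta/4]. \tag{11}$$

For (a), put $y=\delta/(16\beta)$, so that $y\ge\ln(15N/\delta)$. Since $2\gamma\le\delta/8$, (7) and Markov's inequality give

$$\Pr[\|\Xi\|>\delta/4]\le15Ne^{-2y}\le\delta e^{-y}\le\delta/y^2=256\beta^2/\delta .$$

Substituting this and (8) into (11) gives $\mathbb E\,\mathcal E\le(384\beta^2\|M^*\|_F^2+256K\gamma^2)/\delta$. Dividing by $2N$ proves (9).

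For (c), independence gives $\mathbb E\|\Xi U^*\|_F^2\le\tau\|M^*\|_F^2/R$. Apply (T2) to $Y_r=X_r-A$ with $L=T$ and $\nu=R\tau$. With $y=R/(64(\tau/\delta^2+T/\delta))\ge\ln(2N^2/\delta)$, we obtain

$$\Pr[\|\Xi\|>\delta/4]\le2Ne^{-2y}\le\frac\delta{Ny}=\frac{64(\tau/\delta+T)}{NR}\le\frac{128\,\tau}{\delta R}.$$

Now (11) and (2) finish the proof. ∎

With exact degrees, (9) has the form of (1), with $\kappa$ replaced by $\delta N/(200\tau)$. For the Laplace kernel and data in a cube of side $\ell$, we have $\kappa\le\bar\kappa\le(1+\ell/\sigma)^d$ and may take $\tau=2^d$. For fixed $\ell$, $\sigma$, $d$ and $\delta$, the gain is therefore of order $N$. Damping removes the term $T/\delta$ from the threshold in (c), which matters because $T$ can be of order $N$.

**Corollary 1.** *For the Laplace kernel, any dataset in any dimension with gap at least $\delta>0$, and any $\epsilon\in(0,1)$, Algorithm 1 achieves $\mathbb E\,\mathcal E(\hat U)\le\epsilon K$ with*

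$$O\Big(\sqrt N\Big(\frac1{\delta^2}+\frac1{\delta\epsilon}\Big)\ln^2\frac{N}{\delta\epsilon}\Big)$$

*grids in total, including those used for the degrees.*

*Proof.* Take $\tau=\sqrt N$, $\gamma^2=\min\{\delta^2/256,\ \delta\epsilon/1200\}$ and $\eta=\epsilon/3$. Let $R$ be the least integer that meets the threshold in Theorem 2(a) and is at least $1200\sqrt N/(\delta\epsilon)$. When (4) holds, the conditional expectation of $\mathcal E$ is at most $2\epsilon K/3$. The failure of (4) contributes at most $\eta K$. ∎

## 5 Lower Bounds

A *bin-based method* is any rule, possibly randomized, that outputs $\hat U$ from the exact degrees and the $R$ partitions of $[N]$ induced by the grids. This includes the algorithm of [1], and Algorithm 1 with exact degrees. Throughout this section we use the Laplace kernel with $\sigma=1$.

The first two constructions use coordinates in which the data take only the values $0$ and $t$. A grid *cuts* such a coordinate, meaning that it separates $0$ from $t$, with probability $1-e^{-t}$. Different coordinates are cut independently.

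Given a distribution $\pi$ on $\{\pm1\}^N$ and $\Lambda>0$, a *$(\Lambda,\pi)$-block* has one coordinate for each $\zeta\in\{\pm1\}^N$, in which point $i$ takes the value $\Lambda\pi(\zeta)\mathbf 1[\zeta_i=1]$. The block contributes $\Lambda\Pr_\pi[\zeta_i\ne\zeta_j]$ to $\|x_i-x_j\|_1$. By Poisson splitting, its partition can be generated as follows: draw a Poisson($\Lambda$) number of independent vectors from $\pi$, and separate two points if their signs ever differ.

### 5.1 Optimality of the rate

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $K$ be a multiple of $3$, let $0<\delta\le c_0$ and let $\tau\ge256$. There is a family of datasets of size $N=\Theta(K\tau^2/\delta^3)$, each with second-moment bound $\tau$ and gap at least $\delta$, such that for every $R\le(N/K)^2$, every bin-based method has*

$$\mathbb Ef(\hat U,\hat M)-f(U^*,M^*)\ge\frac{c_1K}N\min\Big\{\delta,\frac\tau{\delta R}\Big\}$$

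*on some member of the family.*

*Proof.* **Setup.** Put $c_0=e^{-8}/16$, $a=\delta/c_0\le1$ and $m=K/3$. Let $n\ge4096$ be the largest power of two not exceeding $\tau^2/(16a^3)$. Set $N=mn$ and $q=\sqrt{a/n}$. Then $q\le1/64$ and $1/q\ge\tau/(6a^2)$.

Divide the points into $m$ groups of size $n$. Within each group, assign the angles $2\pi j/n$, $0\le j<n$, bijectively to the points, and call the angle of point $i$ $\varphi_i$. The family consists of all such assignments. The coordinates are:

- for each point, a private coordinate equal to $\ln(1/q)$ at that point and $0$ elsewhere;
- for each group, a coordinate equal to $2\ln N$ on that group and $0$ elsewhere;
- an $(8,\pi_1)$-block and an $(8,\pi_2)$-block, where the signs are independent with means $\frac12\cos\varphi_i$ under $\pi_1$ and $\frac12\sin\varphi_i$ under $\pi_2$.

Call a point *active* in a grid if its private coordinate is uncut. This has probability $q$. An inactive point is alone in its bin.

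**The gap.** The two blocks contribute $8-\cos(\varphi_i-\varphi_j)$ to the distance between distinct points. Ordering each group by angle, we get

$$W=(1-q^2e^{-7})I+ae^{-8}\,\Gamma\otimes F,$$

where $\Gamma=(1-N^{-4})I_m+N^{-4}\mathbf 1\mathbf 1^T$ and $F_{jl}=\frac1ne^{\cos(2\pi(j-l)/n)}$. The eigenvalues of $\Gamma$ lie in $[0.99,1.01]$. All degrees equal one number $D_0\in[1,2]$, the same throughout the family, so the degrees carry no information.

Expand the exponential in $F$. The terms $1+\cos$ give a circulant matrix with eigenvalues $1,\frac12,\frac12$ on the constant, cosine and sine vectors, and $0$ elsewhere. The remaining terms give a circulant matrix that is positive semidefinite, by the Schur product theorem, with absolute row sums at most $(e-2)/2<0.36$. Hence the leading $K$-dimensional eigenspace of $A$ is spanned by the vectors $1$, $\cos\varphi_i$ and $\sin\varphi_i$ on each group. Its gap is at least

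$$\tfrac12ae^{-8}(0.99\cdot0.5-1.01\cdot0.36)\ge\delta .$$

**The second moment.** Row $i$ of $B^2$ sums to $|C(i)|^2$. The coordinate of the group of $i$ is uncut with probability $N^{-2}$. When it is cut, $C(i)$ is $\{i\}$ if $i$ is inactive, and otherwise consists of active points of that group. Therefore

$$\|\mathbb EB^2\|\le\max_i\mathbb E|C(i)|^2\le2+q(1+3nq+n^2q^2)\le6+a^{3/2}\sqrt n\le\tau/2 .$$

Since $W\succeq I/2$, we get $\mathbb EX^2=\mathbb EB^2/D_0^2\preceq\tau W/D_0^2\preceq\tau A$.

**A hypercube of datasets.** We use Assouad's method [15]. Let $h\le n/8$ be the largest power of two for which $\alpha=2\pi h/n$ satisfies $12Rq\alpha^2\le1$. The value $h=1$ qualifies, because $R\le n^2/9$ and $q\le1/64$. By maximality,

$$\alpha^2\ge\min\Big\{\frac{\pi^2}{16},\frac1{48Rq}\Big\}\ge\min\Big\{\frac{\pi^2}{16},\frac{c_0^2\tau}{288\,\delta^2R}\Big\}. \tag{12}$$

Number each group $0,\dots,n-1$ and start with the angles in order. Pair the points whose numbers differ only in the binary digit of value $h$. A vector $\xi\in\{0,1\}^{N/2}$ specifies which pairs exchange their angles. Let $P_\xi$ be the leading eigenprojector of the resulting dataset.

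Fix a group, and let $O_\xi\in\mathbb R^{n\times2}$ have rows $\sqrt{2/n}\,(\cos\varphi_i,\sin\varphi_i)$. Its columns are orthonormal. Suppose that $\xi$ and $\xi'$ differ on $b$ pairs in this group. Then $O_{\xi'}$ is obtained from $O_\xi$ by a symmetric permutation matrix, so

$$O_\xi^TO_{\xi'}=I-\Sigma,\qquad\Sigma=\tfrac12(O_\xi-O_{\xi'})^T(O_\xi-O_{\xi'})\succeq0 .$$

Here $\operatorname{tr}\Sigma=(8b/n)\sin^2(\alpha/2)\le1$, as $b\le n/2$ and $\alpha\le\pi/4$. It follows that

$$\|O_\xi O_\xi^T-O_{\xi'}O_{\xi'}^T\|_F^2=4-2\|I-\Sigma\|_F^2\ge2\operatorname{tr}\Sigma\ge b\alpha^2/n .$$

Summing over groups, with $\operatorname{ham}$ denoting Hamming distance,

$$\|P_\xi-P_{\xi'}\|_F^2\ge\frac{\alpha^2}n\operatorname{ham}(\xi,\xi'). \tag{13}$$

**Information in one grid.** The partition is determined by the active set, the cut group coordinates, the two Poisson counts, and the signs of the active points. Flipping one bit of $\xi$ affects only the laws of the signs of two points. For signs with means $u,u'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence $(u-u')^2/(1-u'^2)\le\frac43(u-u')^2$. The divergence for one grid is therefore at most

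$$2\cdot q\cdot8\cdot\frac43\cdot\frac{\alpha^2}4\le6q\alpha^2 .$$

For $R$ grids it is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So when $\xi$ is uniform, any estimate $\hat\xi$ errs on each bit with probability at least $1/4$, and $\mathbb E\operatorname{ham}(\hat\xi,\xi)\ge N/8$.

Choose $\hat\xi$ to minimize $\|\hat P-P_{\hat\xi}\|_F$. Then $\|\hat P-P_\xi\|_F\ge\frac12\|P_{\hat\xi}-P_\xi\|_F$. By (3) and (13),

$$\mathbb E\,\mathcal E(\hat U)\ge\frac\delta8\cdot\frac{\alpha^2}n\cdot\frac N8=\frac{\delta\alpha^2K}{192}.$$

Some $\xi$ attains at least this average, and (12) and (2) complete the proof. ∎

Since $\|M^*\|_F^2\le K$, Theorem 3 matches (9), with $\gamma=0$, up to an absolute constant. Taking $\delta=\sqrt{\tau/R}$, with $\tau$ and $R/\tau$ large, shows that Theorem 2(b) is optimal up to its logarithm. Taking $K=3$, $\delta=c_0$ and $\tau=4\sqrt N$, for $N\ge4096$ a power of two, gives

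$$\mathbb E\,\mathcal E(\hat U)=\Omega\big(\min\{1,\sqrt N/R\}\big).$$

Thus a bin-based method needs $\Omega(\sqrt N)$ grids to reach a small constant error, even with a constant gap.

### 5.2 Effects of the number of bins on convergence

The right side of (1) can be smaller than that of (9) when $\kappa$ is large. In that regime, (1) can fail.

**Proposition 1.** *For $K=2$ and even $N\to\infty$, there is a family of datasets with gap at least $1/5$ and $\kappa\ge(1-o(1))N/3$, such that every bin-based method with $R\le N^{0.08}$ has $\mathbb E\,\mathcal E(\hat U)\ge1/5-o(1)$ on some member.*

By (2), inequality (1) would give $\mathbb E\,\mathcal E(\hat U)\le(12+o(1))/(R-c)$ on these data. Taking $R=\lfloor N^{0.08}\rfloor$ gives a contradiction.

*Proof.* Pair the points, and give each pair opposite labels $\chi_i\in\{\pm1\}$ in an independent, uniformly random order. Use a $(2\ln N,\text{uniform})$-block and one further coordinate equal to $(\ln3)\mathbf 1[\chi_i=1]$. Then

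$$W=\Big(1-\frac1N\Big)I+\frac1N\Big(\frac23\mathbf 1\mathbf 1^T+\frac13\chi\chi^T\Big).$$

All degrees equal $5/3-1/N$. The leading eigenvectors are $\mathbf 1$ and $\chi$, and the gap is at least $1/5$.

Let $L\sim\text{Poisson}(2\ln N)$ be the number of sign vectors in a grid. With probability $1-o(1)$, $L\ge1.95\ln N$. In that case, four points share a sign pattern with probability at most $N^48^{-L}=o(1)$. This proves the bound on $\kappa$.

A given point shares its sign pattern with another point with probability at most

$$\mathbb E\min\{1,N2^{-L}\}\le\sqrt N\,\mathbb E2^{-L/2}=N^{\sqrt2-3/2}\le N^{-0.085}.$$

Call a pair *exposed* if this happens to one of its points in some grid. The number $n_0$ of points in exposed pairs satisfies $\mathbb En_0\le2RN^{0.915}=o(N)$.

The partitions are determined by the sign vectors, the cuts of the last coordinate, and the labels of exposed pairs. Given these, the other pairs remain independently and uniformly ordered. The conditional expectation of $\chi\chi^T$ is then block diagonal, with norm at most $n_0+2$. Hence $\mathbb E\|\hat U^T\chi\|^2\le2(\mathbb En_0+2)=o(N)$. Since $s^2\ge1-\|\hat U^T\chi\|^2/N$, the claim follows from (3). ∎

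### 5.3 Effects of degree estimation

The algorithm of [1] normalizes $\hat W=\frac1R\sum_rB_r$ by its own row sums. One outlier can then force a linear number of grids.

**Proposition 2.** *For $K=2$ and all large $N=2n+1$, there is a dataset in $\mathbb R$ with gap at least $0.4$ on which this algorithm has $\mathbb E\,\mathcal E(\hat U)\ge0.1$ for every $1\le R\le n/108$.*

*Proof.* Place $n$ points at $0$, $n$ points at $\ln3$, and an outlier at $-\ln(n/9)$. The outlier has degree $1+9+3=13$. The range of $A$ is spanned by the three normalized indicator vectors, and in this basis

$$A\to\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}\oplus\frac1{13}\qquad(n\to\infty).$$

The nonzero eigenvalues therefore tend to $1$, $1/2$ and $1/13$.

With probability at least $1/3-9R/n\ge1/4$, the two large clusters share a bin in the first grid and the outlier is alone in every grid. The sampled graph then has exactly two components. So the span of $\hat U$ contains the coordinate vector of the outlier, and $\operatorname{tr}(\hat U^TA\hat U)\le1+1/13$. On this event, $\mathcal E(\hat U)\ge1/2-1/13-o(1)\ge0.4$. ∎

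## 6 Conclusion

We have determined the convergence rate of spectral clustering from RB features. With exact degrees and above the threshold $\tilde O(\tau/\delta^2)$, the worst-case excess objective is of order $K\tau/(\delta NR)$. For the Laplace kernel, the three-point identity behind (6) gives $\tau\le\sqrt N$ on all data. Damping and a separate degree estimate then reduce the worst-case number of grids from $\Omega(N)$ to $\tilde O(\sqrt N)$, and no bin-based method can improve the exponent. The lower bound of Theorem 3 uses dimension exponential in $N$ and does not cover methods that make further use of the coordinates. The sharp dependence on $d$ remains open.
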